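# Transition Matching Tracks the Flow: A Sharp Bound up to the Last Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Difference Transition Matching (DTM) replaces the mean velocity of flow matching (FM) by a random draw. It is known to approach FM as the number of steps $T$ grows, but the existing theorems give no rate, and Lipschitz estimates degenerate at the end of generation. We prove a rate for the whole trajectory, including the final sample, for every bounded target. If the support has dimension at most $k$, then DTM and FM, started from the same seed, ever differ by more than $\varepsilon$ with probability at most $T^{-1/2}\varepsilon^{-k}$, up to a power of $\log T$. The bound also covers the token-wise kernel used in practice. Both exponents are optimal: $1/2$ for every target with disconnected support, and $k$ in the worst case, for every integer $k$ below the ambient dimension. For such $k$, the worst-case $p$-th moment of the discrepancy is $T^{-1/2+o(1)}$ if and only if $p\ge k$.

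## 1 Introduction

Flow matching generates data by integrating the conditional mean of the difference between a data point and a noise point (Lipman et al., 2023; Liu et al., 2023; Albergo and Vanden-Eijnden, 2023). DTM, introduced by Shaul, Singer, Gat and Lipman (2025), samples this difference instead. Their main theorem links the two models. For bounded data, the average DTM velocity over a time window converges in mean square to the FM velocity, provided the window shrinks to a point while containing more and more steps.

That theorem does not compare the samples the two models produce. The usual route to a global comparison, Grönwall's inequality, gives a constant $\exp(C/(1-t)^2)$ at time $t$, which blows up at $t=1$. We replace this constant by a power of the resolution and show that the power is the right one.

Our contributions are the following.

1. A polynomial rate for the convergence of DTM to FM on all of $[0,1]$. It assumes no density, smoothness, log-concavity or lower bound on mass.
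2. The same rate when tokens are sampled independently, and when FM is solved with Euler steps.
3. A matching lower bound in $T$ for every bounded target with disconnected support.
4. A construction showing that the exponent $k$ cannot be lowered.

## 2 From DTM to flow matching

### 2.1 General framework

**Notation.** Let $X_0\sim\mathcal N(0,I_d)$ and $X_1\sim\mu$ be independent, and set $X_t=(1-t)X_0+tX_1$. The FM velocity is $u_t(x)=\mathbb E[X_1-X_0\mid X_t=x]$. Its flow $\psi_t$ carries $X_0$ to the law of $X_t$. The expected length of a trajectory is at most $\mathbb E|X_1-X_0|$, so $\psi_1=\lim_{t\to1}\psi_t$ exists almost everywhere and carries $X_0$ to $\mu$. Closed Euclidean balls are written $\mathbb B(z,\rho)$.

**Problem definition.** Put $t_j=j/T$ and consider
$$Z_0\sim\mathcal N(0,I_d),\qquad Z_{j+1}=Z_j+Y_j/T .$$
*Exact DTM* draws $Y_j$ from the law of $X_1-X_0$ given $X_{t_j}=Z_j$. *Token-wise DTM* splits the coordinates into blocks and draws each block independently from its marginal under that law, as the architecture of Shaul et al. does. *Euler FM* takes $Y_j=u_{t_j}(Z_j)$. We study
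$$D_T=\max_{0\le j\le T}|Z_j-\psi_{t_j}(Z_0)| .$$

**Targets.** For $1\le k\le d$ and $\Lambda\ge1$, let $\mathcal M(k,\Lambda)$ be the class of laws whose support $S$ lies in $\mathbb B(0,\Lambda)$ and has the following property: for all $z$ and $0<\varepsilon\le\rho$, the set $S\cap\mathbb B(z,\rho)$ is covered by $\Lambda(\rho/\varepsilon)^k$ balls of radius $\varepsilon$. This is the covering condition that defines Assouad dimension. For suitable $\Lambda$, it holds for every law on a compact $k$-dimensional submanifold, and for **every bounded law** with $k=d$.

### 2.2 Convergence made quantitative

**Theorem 1 (informal).** *For $\mu\in\mathcal M(k,\Lambda)$ and each of the three samplers, up to powers of $\log T$,*
$$\mathbb P(D_T>\varepsilon)\lesssim T^{-1/2}\varepsilon^{-k},\qquad \mathbb E D_T^p\lesssim T^{-\frac12\min(1,\,p/k)} .$$
*For exact DTM, integer $k<d$ and large enough $\Lambda$,*
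$$\sup_{\mu\in\mathcal M(k,\Lambda)}\mathbb E D_T^p=T^{-1/2+o(1)}\quad\text{if and only if}\quad p\ge k .$$

The formal statements are Theorem 2 in Appendix A and Theorem 3 in Appendix B. By the triangle inequality, the upper bounds also compare DTM with Euler FM. As an example, the worst-case root-mean-square discrepancy of exact DTM is $T^{-1/4+o(1)}$ for $k\le2$. It is polynomially larger for three-dimensional supports in $\mathbb R^4$.

**Upper bound.** In suitable coordinates the Jacobian of the velocity is positive semidefinite, so its norm is at most its trace. Along a trajectory the trace integrates to a log-density ratio. The average amplification of an error is therefore bounded by a volume, which covering numbers control.

**Lower bounds.** The law of the DTM output changes little when the seed moves by about $T^{-1/2}$, so DTM errs near every jump of $\psi_1$. To produce many jumps, we use one coordinate as a clock that activates a prescribed sequence of point sets. These sets repeatedly stretch and fold a line of seeds in the other $k$ coordinates.

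## 3 Related work

**Transition matching.** The closest results are Theorems 1 and 2 of Shaul et al. (2025) and the earlier work of Heitz, Belcour and Chambon (2023), whose stochastic $\alpha$-deblending is the exact DTM chain. The latter state convergence to the deterministic sampler for Riemann-integrable densities of finite variance, without a rate. Kim, Saha, Sung and Park (2026) compare the output laws of DTM and FM in KL divergence, for Gaussians and separated Gaussian mixtures. Exact DTM already has output law $\mu$, and our question concerns the coupling between seed and sample.

**Stability of the flow.** Stéphanovitch (2026) obtains sharp discretization rates under regularity assumptions. Chewi, Pooladian and Zhang (2025) and Chewi, Eichinger and Pooladian (2026) prove stability of the flow map with respect to the target, also under regularity assumptions. The theory of Sobolev vector fields gives logarithmic moduli (Crippa and De Lellis, 2008; see Cont, 2026, for probability flows). Wan et al. (2025) study the terminal limit of the ODE, and Biccari et al. (2026) describe its late-time nearest-point geometry for finite targets. Our construction works in this nearest-point regime.

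**Borrowed tools.** The posterior identities below are standard in stochastic localization (Eldan, 2013). The link between trace and density is Liouville's formula, and volume bounds for heat flow maps appear in De Philippis and Shenfeld (2024). Lemma 4 is a two-point testing argument in the manner of Le Cam. Stretching and folding goes back to the horseshoe of Smale (1967).

## 4 Conclusions

DTM follows the FM trajectory to its endpoint at a polynomial rate for every bounded target. The dimension of the support determines which moments of the discrepancy are guaranteed to decay like $T^{-1/2}$.

Some questions remain. For $p<k$ we show that the exponent $1/2$ is lost, but we do not find the exact exponent. For arbitrary bounded targets in $\mathbb R^d$ we place the critical moment in $[d-1,d]$. Our constants and logarithmic powers depend on $d$. Like the theorem of Shaul et al., our results concern optimally trained kernels.

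## Appendix A Convergence on the whole time interval

We use the time $r=t/(1-t)$ and the state $w=x/(1-t)$. Define
$$f(r,w)=-\log\int e^{-|w-rz|^2/2}\mu(dz)\ge0,\qquad \nu_{r,w}(dz)=e^{f(r,w)-|w-rz|^2/2}\mu(dz).$$
Thus $\nu_{r,w}$ is the law of $X_1$ given $X_0+rX_1=w$. Denote its mean by $m(r,w)$ and its covariance by $\Sigma(r,w)$. The FM trajectory solves $dw/dr=m(r,w)$ with $w(0)=Z_0$, and $w(r)$ has density $(2\pi)^{-d/2}e^{-f(r,\cdot)}$.

For $j<T$ set $r_j=j/(T-j)$, $W_j=Z_j/(1-t_j)$ and $\xi_j=Z_j+(1-t_j)Y_j$. With $\delta_j=r_{j+1}-r_j$, the chain becomes
$$W_{j+1}=W_j+\delta_j\xi_j\quad(j<T-1),\qquad Z_T=\xi_{T-1}.$$
Let $\mathcal F_j$ be generated by $Z_0,\dots,Z_j$. Our only assumption on the chain is that, for every coordinate $i$ and every convex $\varphi:\mathbb R\to\mathbb R$,
$$\mathbb E[\varphi(\xi_j^i)\mid\mathcal F_j]\le\int\varphi(z^i)\,\nu_{r_j,W_j}(dz).\tag{1}$$
In particular $\xi_j$ has conditional mean $m(r_j,W_j)$, conditional total variance at most $\operatorname{tr}\Sigma(r_j,W_j)$, and coordinates in $[-\Lambda,\Lambda]$.

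**Theorem 2.** *Let $\mu\in\mathcal M(k,\Lambda)$ and assume (1). There is $C=C(d,k,\Lambda)$ such that, for $T\ge3$ and $0<\varepsilon\le1$,*
$$\mathbb P(D_T>\varepsilon)\le C(\log T)^C\,T^{-1/2}\varepsilon^{-k}.$$
*For every $p>0$, with $C$ also depending on $p$,*
$$\mathbb ED_T^p\le C(\log T)^C\,T^{-\frac12\min(1,p/k)}.$$

*Proof.* We may take $T$ large. Set $\lambda=(d+4)\log T$ and $F(r)=f(r,w(r))$.

**Step 1: posterior estimates.** Direct computation gives
$$\int e^{|w-rz|^2/2}d\nu=e^f,\qquad\nabla f=w-rm,\qquad\nabla m=r\Sigma,\qquad\nabla^2f\preceq I .$$
Jensen's inequality yields $|w-rm|^2\le2f$. Where $f\le3\lambda$, it also yields $\|w-rz\|_{L^4(\nu)}\le C\sqrt\lambda$. Since $S$ is bounded, it follows that $\|z-m\|_{L^4(\nu)}\le C\sqrt\lambda/(1+r)$ there.

Along a trajectory, the derivative of $-|w-rz|^2/2$ is $\langle w-rz,z-m\rangle$. Therefore
$$F'=r\operatorname{tr}\Sigma\ge\|\nabla m\|,\qquad\frac d{dr}\int g\,d\nu=\operatorname{Cov}_\nu\big(g,\langle w-rz,z-m\rangle\big).\tag{2}$$
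In particular $F$ is nondecreasing. The tensor $\nabla^2m$ is $r^2$ times the third central moment of $\nu$. Where $f\le3\lambda$, Hölder's inequality now gives
$$\operatorname{tr}\Sigma\le\frac{C\lambda}{(1+r)^2},\quad\|\nabla^2m\|\le\frac{C\lambda^{3/2}}{1+r},\quad\Big|\frac{d^2w}{dr^2}\Big|\le\frac{C\lambda^{3/2}}{(1+r)^2},\quad|F''|\le\frac{C\lambda^2}{(1+r)^2}.\tag{3}$$

**Step 2: tracking one trajectory.** Take $R\ge1$ with $\lambda^2(1+R)\le T$, and take $0<\eta\le\lambda^{-5/2}$. Let $J$ be the last index with $r_J\le R$, so that $T-J\ge\lambda^2$. The numbers $\theta_j=\delta_j/(1+r_j)=1/(T-j-1)$ satisfy
$$\sum_{j<J}\theta_j\le\lambda,\qquad\sum_{j<J}\theta_j^2\le2\lambda^{-2}.$$

Condition on a seed with $F(R)\le\lambda$. Put $E_j=W_j-w(r_j)$, and let $\tau$ be the first index with $|E_j|>\eta$. For $j<\tau\wedge J$, the bounds on $\nabla f$ and $\nabla^2f$ show that $f(r_j,\cdot)\le3\lambda$ on the segment from $w(r_j)$ to $W_j$. Write
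$$E_{j+1}=\Big[E_j+\delta_j\big(m(r_j,W_j)-m(r_j,w(r_j))\big)\Big]+\delta_j\big(\xi_j-m(r_j,W_j)\big)+b_j .$$
By (3), the truncation error satisfies $|b_j|\le C\lambda^{3/2}\theta_j^2$. The middle term is conditionally centred, with second moment at most $C\lambda\theta_j^2$. By (2) and (3), the bracket has norm at most $e^{a_j}|E_j|$, where
$$a_j=F(r_{j+1})-F(r_j)+C\lambda^2\theta_j^2+C\theta_j/\lambda .$$

The weights $\omega_j=\exp(a_j+\dots+a_{J-1})$ depend only on the seed, and $1\le\omega_j\le Ce^{F(R)-F(r_j)}$. Let $v_j$ be the conditional $L^2$ norm of $\omega_{j\wedge\tau}E_{j\wedge\tau}$. Then $v_0=0$ and
$$v_{j+1}^2\le(v_j+\omega_{j+1}|b_j|)^2+C\lambda\,\omega_{j+1}^2\theta_j^2 .$$
By induction, $v_J\le\sum_j\omega_{j+1}|b_j|+(C\lambda\sum_j\omega_{j+1}^2\theta_j^2)^{1/2}$.

Group the indices by $1+r_j\in[\rho,2\rho)$, where $\rho=1,2,4,\dots$ and $\rho\le1+R$. In each group $\sum\theta_j^2\le C\rho/T$, and $\lambda\sqrt{\rho/T}\le1$. Markov's inequality gives
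$$\mathbb P(\tau\le J\mid Z_0)\le\frac{v_J}\eta\le\frac{C\sqrt\lambda}{\eta\sqrt T}\sum_\rho\sqrt\rho\;e^{F(R)-F(\rho-1)}.\tag{4}$$

**Step 3: averaging over seeds.** We claim that, for $0\le r\le R$,
$$\mathbb E\big[e^{F(R)-F(r)};\,F(R)\le\lambda\big]\le C\lambda^{d/2}\Big(\frac R{1+r}\Big)^k.\tag{5}$$
Use $w(R)$ as the integration variable. Its density cancels $e^{F(R)}$, so the left side is at most $\int_Ge^{-F(r)}\,dw(R)$, where $G=\{f(R,\cdot)\le\lambda\}$. Every point of $G$ is within $\sqrt{2\lambda}$ of $RS$. Hence $\operatorname{Leb}G\le C\lambda^{d/2}R^k$, which settles the case $r\le1$.

Let $r\ge1$. Since $d(w/r)/dr=-(w-rm)/r^2$, we have $|w(r)/r-w(R)/R|\le\sqrt{2\lambda}/r$. The points $z$ with $|w(r)-rz|>2\sqrt\lambda$ contribute at most $e^{-2\lambda}\le e^{-F(r)}/2$ to the integral defining $e^{-F(r)}$. Thus
$$e^{-F(r)}\le2\mu\big(\mathbb B(w(R)/R,\,4\sqrt\lambda/r)\big).$$
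By Fubini's theorem it suffices to bound, for each $z$, the volume of $\{w\in G:|w/R-z|\le4\sqrt\lambda/r\}$. This set lies within $\sqrt{2\lambda}$ of $R\,(S\cap\mathbb B(z,6\sqrt\lambda/r))$, which is covered by $\Lambda(R/r)^k$ balls of radius $6\sqrt\lambda$. This proves (5).

Since $k\ge1$, the dyadic sum $\sum_\rho\rho^{1/2-k}$ converges. Combining (4) and (5),
$$\mathbb P\Big(\max_{r_j\le R}|E_j|>\eta,\ F(R)\le\lambda\Big)\le\frac{C\lambda^{(d+1)/2}R^k}{\eta\sqrt T}.\tag{6}$$
Also, because $w(R)$ has the law of $X_0+RX_1$ and $R\le T$,
$$\mathbb P(F(R)>\lambda)\le\mathbb P(|X_0|>2\sqrt\lambda)+e^{-\lambda}\operatorname{Leb}\mathbb B(0,\Lambda R+2\sqrt\lambda)\le C/T.\tag{7}$$

**Step 4: the last steps.** The vector $w(r)-rm$ has the law of $\mathbb E[X_0\mid X_0+rX_1]$, so its $L^\lambda$ norm is at most $C_d\sqrt\lambda$. By the inequalities of Minkowski and Markov, for every $\rho>0$,
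$$\mathbb P\Big(\int_\rho^\infty\Big|\frac d{dr}\frac{w(r)}r\Big|\,dr>\frac{C_d\sqrt\lambda}\rho\Big)\le e^{-\lambda}.\tag{8}$$

The chain need not have the marginals of the flow, so it requires a separate argument. Suppose $r_J\ge1$. For $j\ge J$, the variables $\bar Z_j=Z_j/t_j$ satisfy
$$\bar Z_{j+1}=\bar Z_j+\vartheta_j(\xi_j-\bar Z_j),\qquad\vartheta_j=\frac T{(j+1)(T-j)}\le\frac2{T-j}.$$
For $J\le j<T$, write $m_j=m(r_j,W_j)$ and define
$$H_j=\frac{f(r_j,W_j)+\lambda}{r_j^2},\qquad\chi_j=\frac{|\xi_j-\bar Z_j|}{\sqrt{H_j}},\qquad\zeta_j=\frac{\langle\bar Z_j-m_j,\xi_j-m_j\rangle}{H_j}.$$
The Gibbs variational formula states that
$$r^{-2}f(r,rx)=\min_\kappa\Big\{\tfrac12\int|x-z|^2d\kappa+r^{-2}\operatorname{KL}(\kappa\|\mu)\Big\},$$
with minimizer $\nu_{r,rx}$. Testing at step $j+1<T$ with the minimizer from step $j$ gives
$$H_{j+1}\le H_j+\vartheta_j\langle\bar Z_j-m_j,\xi_j-\bar Z_j\rangle+\vartheta_j^2|\xi_j-\bar Z_j|^2\le H_j\exp(\vartheta_j\zeta_j+\vartheta_j^2\chi_j^2).$$

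By (1) and Hölder's inequality over the coordinates,
$$\mathbb E\big[e^{|W_j-r_j\xi_j|^2/(2d)}\mid\mathcal F_j\big]\le e^{f(r_j,W_j)}.$$
Hence, conditionally on $\mathcal F_j$, we have $\mathbb Ee^{\chi_j^2/(2d)}\le e$ and $\mathbb P(\chi_j^2>2d)\le e^{-\lambda}$. The variable $\zeta_j$ is conditionally centred and $|\zeta_j|\le\sqrt2\chi_j+2$. It is therefore conditionally sub-Gaussian with constant $C$.

Now $\sum_{J\le j\le T-\lambda}\vartheta_j^2\le C/\lambda$. By the maximal Azuma inequality, all partial sums of $\vartheta_j\zeta_j$ in this range are at most $C$, except with probability $e^{-\lambda}$. If every $\chi_j^2\le2d$, the remaining terms add at most $C\log\lambda$, and $\sum\vartheta_j^2\chi_j^2\le C$. So with probability at least $1-1/T$ we have $H_j\le\lambda^CH_J$ for all $J\le j<T$, and
$$\max_{J\le j\le T}|\bar Z_j-\bar Z_J|\le\sum_j\vartheta_j\sqrt{2dH_j}\le\lambda^C\sqrt{H_J}.\tag{9}$$

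**Step 5: conclusion.** Let $R$ be the least power of two above $\lambda^{C_1}/\varepsilon$, with $C_1$ large. If $\lambda^2(1+R)>T$, the asserted bound exceeds one for suitable $C$. Otherwise define $J$ as in Step 2, and note that $r_J\ge R/4\ge1$.

Apply (6) with each horizon $R'=1,2,4,\dots,R$ and threshold $\lambda^{-5/2}R'/R$. Since $(R')^{k-1}R\le R^k$, these exceptional events and those of (7), (8) and (9) have total probability at most $\lambda^CT^{-1/2}R^k$.

Outside these events, for $j\le J$,
$$|Z_j-\psi_{t_j}(Z_0)|=|E_j|/(1+r_j)\le2/R .$$
Moreover $|E_J|\le1$ and $H_J\le4\lambda/r_J^2$. For $j>J$, (8) with $\rho=r_J$ and (9) then bound $|\bar Z_j-\psi_{t_j}(Z_0)/t_j|$ by $\lambda^C/R$, where $C$ does not depend on $C_1$. Thus $D_T\le\varepsilon$, which proves the tail bound.

Finally, $\xi_j$ and $m$ are bounded, so $D_T\le(\sqrt d+1)\Lambda$. Integrating the minimum of one and the tail bound gives the moment bound. ∎

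### A.1 The DTM case

Since $X_1=X_t+(1-t)(X_1-X_0)$, exact DTM draws $\xi_j$ from $\nu_{r_j,W_j}$, and (1) holds with equality. Token-wise DTM has the same coordinate marginals, so equality holds again. Euler FM has $\xi_j=m(r_j,W_j)$, and (1) is Jensen's inequality.

## Appendix B Optimality of the exponents

**Theorem 3.** *Consider exact DTM.*

*(i) If $\mu$ is bounded and has disconnected support, there are $\varepsilon,c>0$ such that, for all large $T$,*
$$\mathbb P(|Z_T-\psi_1(Z_0)|\ge\varepsilon)\ge c\,(T\log T)^{-1/2}.$$

*(ii) For each integer $1\le k<d$ there is $\Lambda_k$ with the following property. For each $0<p<k$ there is $\gamma>0$ such that, for every large $T$, some finitely supported $\mu\in\mathcal M(k,\Lambda_k)$, depending on $T$, satisfies*
$$\mathbb E|Z_T-\psi_1(Z_0)|^p\ge T^{-1/2+\gamma}.$$

Part (ii) excludes every uniform tail bound $T^{-1/2+o(1)}\varepsilon^{-k'}$ with $k'<k$, as one sees by integrating with $k'<p<k$. Theorem 2, part (ii), and part (i) for a two-point target together give the equivalence in Theorem 1.

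### B.1 Dependence on the seed

Put $s_T=(4T\log T)^{-1/2}$.

**Lemma 4.** *For bounded $\mu$, any vector $q$ with $|q|\le s_T$, and any $b,\varepsilon>0$,*
$$\mathbb P\big(|Z_T-\psi_1(Z_0)|\ge\varepsilon/2\big)\ge c\operatorname{Leb}\{x\in\mathbb B(0,b):|\psi_1(x+q)-\psi_1(x)|\ge\varepsilon\}-C/T,$$
*where $c,C>0$ depend only on $b$ and $d$.*

*Proof.* Let $\mathbb P_x$ be the law of $(\xi_0,\dots,\xi_{T-1})$ given $Z_0=x$. It has a positive density with respect to $\mu^{\otimes T}$, in which $W_j=x+\sum_{i<j}\delta_i\xi_i$. The derivative of the log-density with respect to $x$, in the direction $e=q/|q|$, is
$$\sum_jr_j\langle e,\xi_j-m(r_j,W_j)\rangle .$$
The summands are martingale differences, so the Fisher information is $\mathcal I(x)=\mathbb E_x\sum_jr_j^2e^\top\Sigma(r_j,W_j)e$.

With a Gaussian seed, induction on $j$ shows that $W_j$ has the law of $X_0+r_jX_1$. The quantity $r_j^2e^\top\Sigma e$ is the conditional variance of $\langle e,X_0\rangle$ given this vector. By Jensen's inequality,
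$$\mathbb Ee^{\mathcal I(Z_0)/(4T)}\le\mathbb Ee^{\langle e,X_0\rangle^2/4}=\sqrt2 .$$
Let $\bar{\mathcal I}(x)$ be the average of $\mathcal I$ on the segment $[x,x+q]$. Then $\int_{\mathbb B(0,b)}e^{\bar{\mathcal I}/(4T)}\le C$, so $\bar{\mathcal I}\le4T\log T$ on $\mathbb B(0,b)$ outside a set of volume $C/T$. At such points
$$\operatorname{TV}(\mathbb P_x,\mathbb P_{x+q})\le\tfrac12|q|\sqrt{\bar{\mathcal I}(x)}\le\tfrac12 .$$
If also $|\psi_1(x+q)-\psi_1(x)|\ge\varepsilon$, the open balls of radius $\varepsilon/2$ around these two values are disjoint. Since $Z_T=\xi_{T-1}$, the conditional error probabilities at $x$ and $x+q$ then sum to at least $1/2$. Integrate over $x$, and use that the Gaussian density is bounded below on $\mathbb B(0,b+1)$. ∎

*Proof of Theorem 3(i).* Split $S$ into two nonempty compact sets at positive distance, and let $E$ be the preimage of one of them under $\psi_1$. Both $E$ and its complement have positive volume. By Fubini's theorem there is $q_0$ such that $1_E(x+q_0)\ne1_E(x)$ on a bounded set of positive volume. Put $q=q_0/\lceil|q_0|/s_T\rceil$. A union bound along $x,x+q,\dots,x+q_0$ shows that $1_E(x+q)\ne1_E(x)$ on a set of volume at least $cs_T$ inside a fixed ball. Apply Lemma 4. ∎

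### B.2 A target with a clock

We turn to part (ii). Coordinates in which the target vanishes decouple and end at zero, so we take $d=k+1$. Write $w=(w^0,w')\in\mathbb R\times\mathbb R^k$, and let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$. Auxiliary symbols from the proof of Theorem 2 are now reused.

**Parameters.** We choose large integers $N,K,A,L$, in this order. The letter $B$ denotes constants that depend only on $k,N,K$. Set
$$n=40^N,\qquad M=N+2k,\qquad J=(M+2)L,\qquad U^2=B_0AL,$$
where $B_0=B_0(k,N,K)\ge M+2$ is large. Note that $A/U\to0$ as $L\to\infty$. Define
$$\rho_j=10U\cdot40^{j-1},\qquad\beta_j=\frac A{78U\rho_j},\qquad v=\Big(1,\frac{10K}Ue_1\Big).$$
The target consists of one distant atom and $J+1$ *layers*:
$$\mu\propto\delta_v+\sum_{j=0}^Je^{-Aj}\sum_{y\in S_j}\delta_{(-\beta_j,\,y)}.$$
We write $\mu_I$ for the law obtained by deleting the layers beyond $I$.

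**Layers.** For $0\le j\le L$, layer $j$ is the single atom $-\beta_jv$.

The next $LM$ layers form $L$ *levels* of $M$ layers each. Level $l$ has length scale $\ell_l=K/\rho_{L+(l-1)M+1}$. Put $Q=[-10\ell_1,10\ell_1]^k$ and $\alpha=1/(10n)$. For $1\le i<k$, with $a$ ranging over the integers with $|a|\le n/2$, define the patterns
$$P_1=\{\pm e_1\},\qquad V_i=\{4a\alpha e_i+(-1)^a\alpha e_{i+1}\},\qquad P_{i+1}=\{4a\alpha e_i\pm e_{i+1}\}.$$
The first $M-1$ layers of a level use, in order,
$$P_1\ (N+1\text{ times}),\quad V_1,\ P_2,\ V_2,\ P_3,\ \dots,\ V_{k-1},\ P_k .$$
A layer of level $l$ with pattern $P$ has $S_j=Q\cap\ell_l(\theta_l+10\mathbb Z^k+\pi_lP)$. The shift $\theta_l\in[0,10)^k$ and the coordinate permutation $\pi_l$ are chosen later, with $\theta_1=0$ and $\pi_1=\mathrm{id}$. All estimates are uniform in these choices.

The last layer of each level is a *grid*, $S_j=Q\cap\rho_{j+1}^{-1}\mathbb Z^k$. The final $L$ layers are grids as well.

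**Dimension.** Layer $j$ is $1/(B\rho_j)$-separated, hence $\beta_j$-separated for large $L$. Consider a ball of radius $\rho\ge\varepsilon$. The layers with $\beta_j\le\varepsilon$ lie within $\varepsilon$ of a hyperplane, so $C_k(\rho/\varepsilon)^k$ balls of radius $\varepsilon$ cover their part of it. At most $C+C\log(\rho/\varepsilon)$ other layers meet the ball, each in at most $C_k(1+\rho/\beta_j)^k$ points. These counts sum to at most $C_k(\rho/\varepsilon)^k$. Hence $\mu\in\mathcal M(k,\Lambda_k)$, with $\Lambda_k$ depending only on $k$.

Distinct atoms are at distance at least
$$\varepsilon_L=40^{-J}U^{-2}=(40^{2k+2}n)^{-L}U^{-2}.\tag{10}$$

**Stages.** For $j\ge1$, *stage $j$* is the time interval $[\rho_j,\rho_{j+1}]$. It begins with a *handover* $[\rho_j,4\rho_j]$, during which layers $j-1$ and $j$ are called *active*. In the remaining *pure part*, only layer $j$ is active. The *mean of a layer* is the mean of $z'$ under $\nu_{r,w}$ conditioned on that layer. Define the convex set
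$$\Omega_r=\{0.9U\le w^0\le1.1U,\ \ |w'|_\infty\le2K+10\ell_1r\}.$$

**Lemma 5.** *Let $r$ lie in stage $j\le I$, and let $w\in\Omega_r$. For the target $\mu_I$:*

*(a) $r^2\operatorname{tr}\Sigma\le B$ and $r\int|z^0|\,d\nu\le BA/U$.*

*(b) The component $m'$ is within $1/r$ of a convex combination of the means of the active layers.*

*(c) Replacing $\mu_I$ by $\mu_{I'}$, $I'>I$, changes $rm$ by at most $Be^{-0.3A(I+1-j)}$.*

*Proof.* Layer $i$ has unnormalized posterior mass $e^{\Phi_i}\Xi_i$, where
$$\Phi_i=-Ai-\tfrac12(w^0+r\beta_i)^2,\qquad\Xi_i=\sum_{y\in S_i}e^{-|w'-ry|^2/2}.$$
Since $\beta_{i-1}-\beta_i=A/(2U\rho_i)$,
$$\Phi_i-\Phi_{i-1}=-A+\frac{Ar}{2U\rho_i}\Big(w^0+\frac{r(\beta_i+\beta_{i-1})}2\Big).$$
This is at least $0.8A$ if $r\ge4\rho_i$, and at most $-0.4A$ if $r\le\rho_i$.

For $i\in\{j-1,j\}$, the point $w'$ is within $B$ of $rS_i$. If $i\le L$, this holds because both are within $B$ of the origin. If $i>L$, it holds because $S_i$ is $B/r$-dense in $Q$. Thus $\Xi_i\ge1/B$ for these two layers. For every $i$, separation gives
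$$\sum_{y\in S_i}(1+|w'-ry|^2)e^{-|w'-ry|^2/2}\le B\,40^{k\max(i-j,0)}.$$
Consequently, for large $A$,
$$\int_{\text{layer }i}(1+|w'-rz'|^2)\,d\nu\le\begin{cases}B,&i\text{ active},\\ Be^{-0.3A|i-j|},&i\text{ inactive}.\end{cases}$$
On layer $i$ we also have $r|z^0|\le(A/U)\,40^{j-i}$.

Finally $\langle w,v\rangle\le0.12\,r$. Comparison with layer $0$ shows that $v$ has posterior mass at most $e^{-r^2/4}$. Since $r\ge10U$, its contribution to each of the moments above is at most $e^{-AJ}/U$.

Summing over all layers gives (a). Summing over the inactive layers gives (b), with error $Be^{-0.3A}/r\le1/r$. Summing over the layers beyond $I$ gives (c). ∎

Call a trajectory *scheduled* if, at time $\rho_1$, it has $w^0\in[0.94U,1.06U]$ and $|w'|_\infty\le K$. As long as it stays in $\Omega_r$, part (a) and the choice of $B_0$ give
$$\int_{\rho_1}^r\Big(\int|z^0|\,d\nu\Big)dr\le BAJ/U\le U/100.\tag{11}$$
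Every atom satisfies $|z'|_\infty\le10\ell_1+10K|z^0|/U$. Hence a scheduled trajectory of $\mu_I$ stays in $\Omega_r$ until time $\rho_{I+1}$.

Now compare scheduled trajectories of $\mu_I$ and $\mu_{I'}$, with $I'\ge I$. By (a) and (c), their distance $\Delta$ satisfies $d\Delta/d\log r\le B\Delta+Be^{-0.3A(I+1-j)}$ in stage $j\le I$. For large $A$, Grönwall's inequality gives
$$\Delta(\rho_1)\le e^{-AL/4}\quad\Longrightarrow\quad\Delta(\rho_{I+1})\le e^{BJ-AL/4}+B\sum_{i\ge1}e^{(B-0.3A)i}\le2.\tag{12}$$

### B.3 Folding a curve

Fix a level $l$ and a centre $c\in\ell_l(\theta_l+10\mathbb Z^k)$ with $|c|_\infty\le5\ell_1$. If $l=1$, take $c=0$. Use the local coordinates $y=\pi_l^{-1}(w'/r-c)/\ell_l$. Subarcs of a path are called *non-overlapping* if their parameter intervals have disjoint interiors.

**Lemma 6.** *Consider a continuous path of scheduled trajectories of $\mu_{L+lM}$. Suppose that at the start of level $l$ it lies in $[-1,1]^k$, with $y_1\le-1/4$ at one end and $y_1\ge1/4$ at the other. Then at the end of the level it lies in $[-2,2]^k$ and contains $n^{k-1}$ non-overlapping arcs, each with endpoints at sup-distance at least $3/2$.*

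*Proof.* Here $o(1)$ refers to $K\to\infty$ with $N$ fixed, and a dot denotes $d/d\log r$. The level lasts $M\log40$ in this time, and $r\ell_l\ge K$ throughout. By Lemma 5(b),
$$\dot y=-y+\bar m+o(1),$$
where $\bar m$ is a convex combination of the active means in local coordinates.

Let $y\in[-2,2]^k$. A grid has mean $y+o(1)$, because its spacing in $w'$ lies in $[1/40,4]$ while it is active. For $l=1$, the preceding single atom is at $o(1)$. In a pattern layer, a point $z$ has weight proportional to $\exp(-(r\ell_l)^2|y-z|^2/2)$. For $z\in[-1,1]^k$ and $g\in\mathbb Z^k$,
$$|y-z-10g|^2-|y-z|^2\ge40|g|^2,$$
so the translated copies of the pattern contribute $o(1)$ to its mean. The same holds for any pattern point that is farther from $y$ than another by a fixed margin. All patterns lie in $[-1,1]^k$, so the path stays within $o(1)$ of this cube.

*The first stretch.* At the positive endpoint, the mean of $P_1$ is $e_1+o(1)$ as long as $y_1\ge1/20$. So $\dot y_1\ge-y_1-o(1)$ during the first handover, and $y_1\ge1/16-o(1)$ at its end. The negative endpoint is symmetric. The pattern $P_1$ then acts alone while $r$ grows by a factor $10n=1/\alpha$. This proves the case $i=1$ of the following statement.

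$(*)_i$ At the end of the last stage with pattern $P_i$, there are $n^{i-1}$ non-overlapping arcs joining $\{y_i\le-0.9\}$ to $\{y_i\ge0.9\}$. On the whole path, the coordinates of index greater than $i$ are at most $\alpha+o(1)$ in absolute value.

*Folding.* Assume $(*)_i$ with $i<k$, and consider the handover from $P_i$ to $V_i$. The bound on the later coordinates persists, since both patterns obey it. Where $y_i\ge1/5$, both means have $i$-th coordinate at least $-o(1)$. Each positive endpoint therefore keeps $y_i\ge0.9/4-o(1)>1/5$, and the negative ones are symmetric.

At the end of this handover we can thus mark $n+1$ points in order along each arc, with $y_i=4a\alpha$ for $|a|\le n/2$. In the $(i,i+1)$-plane, the $a$-th marked point is within $2\alpha+o(1)$ of the $a$-th point of $V_i$, and at least $4\alpha-o(1)$ from the others. This remains true as it moves toward that point. During the pure part $r$ grows tenfold, so afterwards
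$$y_i=4a\alpha+o(1),\qquad(-1)^ay_{i+1}\ge0.8\alpha-o(1).$$

*Stretching.* At such a point, the nearest points $z$ of both $V_i$ and $P_{i+1}$ are unique with a fixed margin, and they satisfy $z_i=4a\alpha$ and $(-1)^az_{i+1}\ge\alpha$. The last display therefore persists through the handover to $P_{i+1}$. The pure part then gives
$$(-1)^ay_{i+1}\ge1-(1-0.8\alpha)/10-o(1)\ge0.9 .$$
Consecutive marked points delimit $n$ new arcs inside each old one. The coordinates beyond $i+1$ stay bounded by $\alpha+o(1)$, because the patterns vanish there. This proves $(*)_{i+1}$.

In the final stage $P_k$ pulls $y_k$ toward $\pm1$, and the grid contributes velocity $o(1)$. So the endpoints from $(*)_k$ keep their signs and satisfy $|y_k|\ge0.9-o(1)$. ∎

Let $\mathcal C=\{0\}\times(-10Ke_1+[0,1]^k)$. Partition it into congruent cubes of diameter at most $e^{-AL/3}$, and let $\mathcal X$ be the set of their centres. For $x\in\mathcal X$, start trajectories at time $\rho_1$ from the segment
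$$\Gamma_x=\{x+sv:0.95U\le s\le1.05U\}.$$
They are all scheduled. An *$l$-arc* is a subarc of $\Gamma_x$ whose image under $\mu_{L+lM}$, at the end of level $l$ and in the coordinate $w'/r$, satisfies two conditions. Its endpoints are at sup-distance at least $3\ell_l/2$, and all its points have sup-norm at most $3(\ell_1+\dots+\ell_l)$.

**Lemma 7.** *Let $c_k=250^{-k}/k$. The shifts and permutations can be chosen so that, on average over $x\in\mathcal X$, the segment $\Gamma_x$ contains at least $(c_kn^k)^{L-1}$ non-overlapping $L$-arcs.*

*Proof.* All atoms of $\mu_L$ lie on $\mathbb Rv$, so its trajectories move parallel to $v$. By (11), $w'$ changes by at most $K/10$ up to time $\rho_{L+1}$. At that time the image of $\Gamma_x$ has $|w'|_\infty\le0.6K+1$, and its endpoints have $w'_1\le-0.4K+1$ and $w'_1\ge0.4K$. By (12), adding level $1$ moves these points by at most $2$. Since $y=w'/K$ at this time, Lemma 6 supplies a $1$-arc.

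Suppose the first $l$ levels and a finite family of non-overlapping $l$-arcs are fixed. Cut the image of each arc at its successive first exits to sup-distance $0.6\ell_{l+1}$. This gives at least $n$ complete pieces, since $\ell_l/\ell_{l+1}=40^M$. Each piece lies within $0.9\ell_{l+1}$ of the midpoint of its endpoints. In some coordinate, its endpoints are at $\pm0.3\ell_{l+1}$ from this midpoint.

Choose $\theta_{l+1}$ and $\pi_{l+1}$ independently and uniformly. Call a piece *selected* if some centre is within sup-distance $0.02\ell_{l+1}$ of its midpoint and $\pi_{l+1}e_1$ is the coordinate direction just identified. Each piece is selected with probability $c_k$. Fix a choice that selects at least this fraction of all pieces, counted over all $x\in\mathcal X$.

By (12), adding level $l+1$ to the target moves the pieces by at most $2\ell_{l+1}/K\le0.02\ell_{l+1}$. So Lemma 6 applies to every selected piece and yields $n^{k-1}$ non-overlapping $(l+1)$-arcs inside it. The total count is multiplied by at least $c_kn^k$. ∎

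### B.4 From arcs to errors

It remains to reach the segments $\Gamma_x$ from a bounded set of seeds.

**Lemma 8.** *For $x\in\mathcal C$ and $|s|\le4$, the trajectory of $\mu$ with seed $x+sv$ is, at time $\rho_1$, within $e^{-AL/2}$ of $x+\sigma_x(s)v$. Here $\sigma_x$ is continuous, $\sigma_x(-4)<0.95U$ and $\sigma_x(4)>1.05U$.*

*Proof.* For $r\le\rho_1=10U$ we have $|w|\le21U$. Every atom $z\ne v$ has norm at most $A/U^2$, so
$$\big|r\langle w,z\rangle-r^2|z|^2/2\big|\le22rA/U\le\min(220A,\,r/2).$$
Before normalization, the layers have total mass in $[1,2]$, and those beyond $L$ have mass at most $e^{-AL}$. The latter therefore have posterior mass at most $e^{440A-AL}$. All other atoms lie on $\mathbb Rv$. Hence the trajectory stays within $e^{-AL/2}$ of $x+\mathbb Rv$, and we define $\sigma_x(s)$ by orthogonal projection.

Put $\zeta=\langle w,v\rangle-r|v|^2/2$. The posterior log-odds of $v$ lie between $r(\zeta-\frac12)-\log2$ and $r(\zeta+\frac12)$, and
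$$d\zeta/dr=\big(\nu\{v\}-\tfrac12\big)|v|^2+O(A/U^2).$$
For $s=\pm4$ we have $\pm\zeta\ge3$ on $[0,1]$, since $|v|\to1$ and $\langle x,v\rangle\to0$ as $L\to\infty$. The bounds on the log-odds then force $\pm\zeta$ to increase on $[1,\rho_1]$.

For $s=4$ this gives $\langle w(\rho_1),v\rangle\ge5U$. For $s=-4$ it gives $\nu\{v\}\le e^{-2r}$ on $[1,\rho_1]$, so the trajectory moves only a bounded distance. ∎

*Proof of Theorem 3(ii).* Choose $N$ so that
$$c_k\,40^{-p(2k+2)}n^{k-p}\ge2,$$
and then fix $K$, $B_0$ and $A$ as above. Given $T$, let $L$ be the largest integer with $500U^2\le\log T$. Then $L$ is of order $\log T$. Set $h=s_T/2$ and $q=hv$, so that $|q|\le s_T\le e^{-250U^2}$.

Take two trajectories of $\mu$ that, at time $\rho_1$, are within $e^{-AL/4}$ of the two endpoints of an $L$-arc. Let $\rho=40^MK/\ell_L$ be the time at which level $L$ ends. By (12), their values of $w'/r$ at time $\rho$ are at least $3\ell_L/2-4/\rho$ apart. From then on only grids are active, so Lemma 5(b) gives $|d(w'/r)/dr|\le C_k/r^2$, and both points stay in $Q$. Hence their values of $w/r$ at time $\rho_{J+1}$ are at least $\ell_L$ apart.

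Call a seed *bad* unless $\psi_1$ exists there, is an atom, and is within $\ell_L/3$ of $w(\rho_{J+1})/\rho_{J+1}$. Since $\ell_L\rho_{J+1}\ge40^L$, estimate (8) shows that the bad seeds in any fixed ball have volume $O(1/T)$.

Fix $x\in\mathcal C$, and let $\bar x\in\mathcal X$ be the centre of its cube. To an endpoint $\bar x+s'v$ of an $L$-arc, associate the first $s\in[-4,4]$ with $\sigma_x(s)=s'$. This exists by Lemma 8, and the association preserves order. For $s_0\in[0,h)$, round these parameters down to $s_0+h\mathbb Z$.

Because $\|\nabla m\|\le4r$, the flow up to time $\rho_1$ is $e^{200U^2}$-Lipschitz. Each rounded seed therefore arrives within
$$e^{-50U^2}+e^{-AL/2}+e^{-AL/3}\le e^{-AL/4}$$
of its endpoint.

So the $L$-arcs give non-overlapping, nondegenerate index intervals in the sequence $x+(s_0+ih)v$, $i\in\mathbb Z$. If neither end of such an interval is bad, $\psi_1$ takes different values at its ends. For almost every $(x,s_0)$ all values along the sequence are atoms, so by (10) $\psi_1$ jumps by at least $\varepsilon_L$ at some step of the interval. A bad seed is an end of at most two intervals.

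Integrate this count over $x\in\mathcal C$ and $s_0\in[0,h)$. The map $(x,s)\mapsto x+sv$ has Jacobian one, and all the seeds involved lie in $\mathbb B(0,b)$ with $b=10K+k+10$. Lemma 7 gives
$$\operatorname{Leb}\{x\in\mathbb B(0,b):|\psi_1(x+q)-\psi_1(x)|\ge\varepsilon_L\}\ge h\,(c_kn^k)^{L-1}-O(1/T).$$
By Lemma 4, (10) and the choice of $N$, with $c,c'>0$ independent of $T$,
$$\mathbb E|Z_T-\psi_1(Z_0)|^p\ge c\,\varepsilon_L^p\,h\,(c_kn^k)^L\ge\frac{c'\,2^L}{\sqrt T\,(\log T)^{p+1/2}}.$$
Since $L$ is of order $\log T$, the right side is at least $T^{-1/2+\gamma}$ for some $\gamma>0$ and all large $T$. ∎
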